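# The Expected Utilities Attainable by Sequential Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents pick indivisible items one at a time, in an order fixed in advance. We ask which vectors of expected utilities the choice of order can produce. We answer this near the utilitarian optimum, for a fixed number $n$ of sincere agents with Borda utilities and independent uniform rankings, as the number $p$ of items grows. The utilities are of order $p^2$, and our description has additive error $o(1)$. It gives the optimal egalitarian welfare to the same precision. With two agents, equality costs each of them $1/8$ in the limit. Every optimal order is then, apart from $o(p)$ turns, alternation with a single reversal when a quarter of the items are left. With $n$ agents the limiting total cost is $n^3/24+O(n^2)$. For orders in which everybody picks once per round it is exactly $(n-1)(2^n-1)/12$, which is strictly larger for $n\ge3$.

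## 1 Introduction

In sequential allocation, a policy says whose turn it is to pick an item. Bouveret and Lang [2011] proposed comparing policies by the expected utilities they give to agents with random rankings. Kalinowski, Narodytska and Walsh [2013] proved that, for two agents with Borda utilities, alternation maximizes the sum. Their proof works with the set of all attainable pairs of expected utilities. They plot this set for ten items, and its irregular shape is the obstacle that their induction has to avoid.

We ask what this set looks like near the utilitarian optimum, for any fixed number of agents. It turns out to fill a solid region, with holes that vanish as the number of items grows. The boundary is given by a variational problem, which we solve in closed form for two agents.

One point of the boundary answers the egalitarian problem, which is to maximize the smallest expected utility. Bouveret and Lang solved small instances by search. The best general estimate that we know follows from Kalinowski et al.'s bounds for balanced policies, and has error $O(p)$. Ours has error $o(1)$, which is enough to tell the usual policies apart. Frequent reversals, as in the snake order or the Thue–Morse sequence, are the standard remedy for the first mover's advantage [Brams and Taylor, 1999; Levine and Stange, 2012]. We show that they miss the optimum by an unbounded amount. Two agents should essentially reverse just once. With three or more agents and many items, no optimal policy is even balanced.

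Other work on egalitarian policies treats known preferences [Aziz et al., 2016], policies in which each agent's turns are consecutive [Bouveret et al., 2025], or worst-case guarantees [Celine et al., 2025]. Our proof starts from the recursion of Kalinowski et al. and follows the general pattern of $\Gamma$-convergence and relaxation [Braides, 2002].

## 2 Notation

There are $n\ge2$ agents and $p$ items. The agents' rankings are independent and uniformly random. Utilities are additive, and the item of rank $j$ is worth $p-j+1$. A *policy* $\pi$ is a fixed sequence of $p$ agents, each of whom takes her best remaining item. We do not allow lotteries over policies.

We count turns backwards: *turn $k$* is the one at which $k$ items are left. Put
$$N=p+1,\qquad \theta=1/n,\qquad x_k=(k+1)/N,\qquad \ell_k=\ln(1+1/k).$$
Unless stated otherwise, $n$ is fixed and $p\to\infty$.

A stretch of turns is *cyclic* if it keeps repeating one ordering of the $n$ agents. The alternating policy is $\pi^*=12\ldots n12\ldots n\ldots$. The *rounds* are the successive blocks of $n$ turns, starting from the first pick. A policy is *balanced* if nobody picks twice in a round.

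Let $u(\pi)\in\mathbb R^n$ be the vector of expected utilities and $\operatorname{sw}(\pi)$ the sum of its entries. Let $H\subset\mathbb R^n$ be the subspace of vectors with sum zero, and $\widetilde U$ the orthogonal projection of $U$ onto $H$. The *deficit* and *imbalance* of $U\in\mathbb R^n$ are
$$D(U)=\operatorname{sw}(\pi^*)-\sum_iU_i,\qquad Z(U)=\frac{n+1}{N}\,\widetilde U .$$
For $U=u(\pi)$ we write $D(\pi)$ and $Z(\pi)$. Norms are Euclidean, and $e_1,\ldots,e_n$ are the unit vectors. Finally, define $\rho\in H$ and $r>0$ by
$$\rho_j=\frac{n+1}2-j,\qquad r^2=|\rho|^2=\frac{n(n^2-1)}{12}.$$

## 3 A Product Formula for the Expected Utilities

Let $S_i$ be the set of turns of agent $i$. For $0\le k\le p$ put
$$y_i(k)=\prod_{s\in S_i,\ s>k}\frac{s}{s+1}.$$
For every policy, $\prod_iy_i(k)=x_k$.

**Lemma 1.** *We have*
$$u_i(\pi)=N\sum_{k\in S_i}y_i(k-1)=N\sum_{k=0}^p\bigl(1-y_i(k)\bigr).\tag{1}$$
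*Let $(K+1)v$ be the utility vector of the last $K$ turns, viewed as a policy for $K$ items. Then*
$$\sum_{k=0}^Ky_i(k)=y_i(K)\,(K+1-v_i).\tag{2}$$
*If these turns are cyclic and agent $i$ comes $j$th in them, then $v_i=(K+1-j)/(n+1)+o(1)$ as $K\to\infty$.*

*Proof.* By Lemma 1 of Kalinowski et al. [2013], prefixing turn $k$ to a policy for $k-1$ items adds $k$ to the picker's expected utility and multiplies the others by $(k+1)/k$. Divide utilities by one more than the number of items. The picker's value then changes from $v$ to $\frac{k}{k+1}(1+v)$, and the other values stay fixed. This gives the first expression in (1).

The quantity $k(y_i(k)-y_i(k-1))$ equals $y_i(k-1)$ for $k\in S_i$ and is zero otherwise. Summation by parts gives the second expression. Applying it to the last $K$ turns gives (2).

In the cyclic case $v_i=V(K+1-j)$, where $V(k)=\frac{k}{k+1}(1+V(k-n))$ for $k\ge1$ and $V(k)=0$ otherwise. The error $R(k)=V(k)-k/(n+1)$ satisfies $R(k)=\frac{k}{k+1}R(k-n)$, so it tends to zero. ∎

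**Example 1.** For two agents and twelve items, (1) gives the following values. A single reversal serves the worse-off agent better than the snake order does.

| Policy | $u_1$ | $u_2$ |
|---|---|---|
| 121212121212 | 52.00 | 48.64 |
| 122112211221 | 50.00 | 50.51 |
| 121212122121 | 50.27 | 50.27 |

Call turn $k$ *greedy* if it goes to an agent with the largest $y_i(k)$. The *spread* at $k$ is $\max_{i,j}\ln(y_i(k)/y_j(k))$. The next lemma is a form of the shortest-processing-time rule for parallel machines with a convex reward; compare Weber, Varaiya and Walrand [1986].

**Lemma 2.** *Replacing the last $K$ turns by greedy turns does not decrease $\operatorname{sw}$. Greedy play is cyclic from any turn $k$ at which the spread is less than $\ell_k$. This condition holds once every agent has had a greedy turn.*

*Proof.* Suppose turn $K$ goes to $j$ while another agent $i$ has $y_i(K)\ge y_j(K)$. List the remaining turns of each in decreasing order, padded with zeros. Give $i$ the termwise maximum of the two lists and $j$ the termwise minimum.

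Let $a,b$ be the contributions to (1) of the $m$th entries before the change, and $A\ge B$ those after it. Then $AB=ab$ and $A\ge\max(a,b)$, so $A+B\ge a+b$. Turn $K$ now goes to $i$. Repeat this for turns $K-1,K-2,\ldots$.

If the spread is less than $\ell_k$, a greedy turn moves the picker to last place in the order of the $y_i$. The new spread is at most $\ell_k<\ell_{k-1}$, so play is cyclic. Finally, during greedy play an agent who has already had a greedy turn satisfies $\ln y_i(k)\ge\max_j\ln y_j(k)-\ell_{k+1}$. This proves the last claim. ∎

In particular $\pi^*$ is greedy, its spread at $k$ is at most $\ell_{k+1}$, and $D(\pi)\ge0$ for every policy.

## 4 The Attainable Utilities

**Offsets.** Suppose that agent $i$ has had $q_i$ of the $t=p-k$ turns before turn $k$. The *lead vector* $b(k)\in H$ has entries $b_i(k)=nq_i-t$. On a cyclic stretch it is periodic, and we call its mean over a period the *offset* of the stretch.

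The offset equals $b(k)+\rho'$, where $\rho'$ gives the entry $\rho_j$ to the agent who comes $j$th from turn $k$ onwards. The possible offsets therefore form the set
$$\mathcal A=\{\rho'+nq:\ \rho'\text{ a permutation of }\rho,\ q\in\mathbb Z^n\cap H\}.$$
During a period, each $b_i$ runs through $n$ consecutive integers. Hence, for a stretch with offset $\sigma$ and any $w\in H$,
$$\text{the mean of }|b-w|^2\text{ over a period is }|\sigma-w|^2+r^2.\tag{3}$$

**Plans.** A *plan* is a step function $\sigma:(0,1]\to\mathcal A$ with finitely many steps. It prescribes the offset $\sigma(\beta)$ when a fraction $\beta^n$ of the items is left. Thus turn $k$ corresponds to $\beta^n\in(x_{k-1},x_k]$. Define
$$z_\sigma(\beta)=\frac1\beta\int_0^\beta\sigma,\qquad E(\sigma)=\int_0^1\beta^{-n}|\sigma-z_\sigma|^2\,d\beta,$$
$$L(\sigma)=\frac{E(\sigma)}{2n}+\frac{|z_\sigma(1)|^2-r^2}{2n(n+1)},\qquad \Lambda_n(z)=\inf\{L(\sigma):z_\sigma(1)=z\}.$$
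The integrand in $E$ vanishes near zero. We will often use the identity $\beta z_\sigma'=\sigma-z_\sigma$.

**Theorem 1.** *Let $U_p\in\mathbb R^n$ satisfy $Z(U_p)\to z$ and $D(U_p)\to d\in\mathbb R$. There are policies $\pi_p$ with $|u(\pi_p)-U_p|\to0$ if and only if $d\ge\Lambda_n(z)$.*

So transfers of order $p$ between the agents cost only a constant amount of welfare, and they can be made with vanishing error. We deduce the theorem from three statements that are proved in the Appendix.

**Lemma 3.** *The function $\Lambda_n$ is finite and continuous on $H$. The values $L(\sigma)$ with $z_\sigma(1)=z$ are dense in $[\Lambda_n(z),\infty)$.*

**Proposition 1.** *Suppose $D(\pi_p)\le C$ along an infinite set of $p$, and fix $0<\varepsilon<1/4$. There are plans $\sigma_p$ with*
$$L(\sigma_p)\le D(\pi_p)+o(1),\qquad |z_{\sigma_p}(1)-Z(\pi_p)|\le C'\varepsilon^{\theta}+o(1),$$
*where $C'$ depends only on $n$ and $C$. We can also require the following.*

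1. *If $n=2$ or the policies are balanced, then on each round played with at least $3\varepsilon p$ items left, $\sigma_p$ equals the mean of that round's lead vectors.*
2. *If the policies are balanced, all values of $\sigma_p$ are permutations of $\rho$.*

The *reversal plan* equals $\rho$ on $(1/2,1]$ and $-\rho$ on $(0,1/2]$. It describes alternation in which the order is reversed once, when $p/2^n$ items are left.

**Proposition 2.** *Let $\sigma$ be a plan, and suppose $Z(U_p)\to z_\sigma(1)$ and $D(U_p)\to L(\sigma)$. Then there are policies with $|u(\pi_p)-U_p|\to0$. For the reversal plan they can be taken balanced.*

*Proof of Theorem 1.* If the policies exist, Proposition 1 and the continuity of $\Lambda_n$ give $\Lambda_n(z)\le d$, on letting $p\to\infty$ and then $\varepsilon\to0$.

Conversely, let $d\ge\Lambda_n(z)$ and $\eta>0$. Choose a plan with $z_\sigma(1)=z$ and $|L(\sigma)-d|\le\eta$. Add $(d-L(\sigma))/n$ to every entry of $U_p$ and apply Proposition 2. The distance from $U_p$ to the attainable set is then at most $\eta+o(1)$. Since $\eta$ is arbitrary, this distance tends to zero. ∎

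Put $\lambda_n=\Lambda_n(0)$.

**Corollary 1.** *The optimal egalitarian welfare is*
$$\max_\pi\min_iu_i(\pi)=\frac{\operatorname{sw}(\pi^*)-\lambda_n}{n}+o(1).$$
*Optimal egalitarian policies satisfy $Z\to0$ and $D\to\lambda_n$.*

*Proof.* By Theorem 1, all agents can receive this value. An optimal policy therefore has $0\le D\le\lambda_n+o(1)$, and its utilities differ from each other by $O(1)$. So $Z\to0$. Proposition 1 and continuity now give $D\ge\lambda_n-o(1)$. ∎

## 5 Optimality of a Single Reversal for Two Agents

For two agents, $Z(U)=(\zeta,-\zeta)$ with $\zeta=3(U_1-U_2)/(2N)$. Proposition 1 of Kalinowski et al. [2013] states that
$$\operatorname{sw}(\pi^*)=\frac{(2p-1)(p+1)+\gamma_{p+1}}3,\qquad \gamma_k=\prod_{j=1}^{\lfloor(k-1)/2\rfloor}\frac{2j+1}{2j}.$$

**Theorem 2.** *With $a=1-\operatorname{dist}(\zeta,\mathbb Z+\frac12)$, we have*
$$\Lambda_2(\zeta,-\zeta)=\frac16\Bigl(\frac1a-a^2+\zeta^2-\frac14\Bigr).$$
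*In particular $\lambda_2=1/4$, and the optimal egalitarian welfare for two agents is*
$$\frac{(2p-1)(p+1)+\gamma_{p+1}}6-\frac18+o(1).$$
*Up to exchanging the agents, every optimal egalitarian policy agrees with $(12)^{\lfloor3p/8\rfloor}\,2121\ldots$ in all but $o(p)$ positions.*

*Proof.* Write a plan as $(s,-s)$ with $s(\beta)\in\mathbb Z+\frac12$, and let $\zeta(\beta)$ be the running mean of $s$. Then
$$L=\frac I2+\frac{\zeta(1)^2-\frac14}6,\qquad I=\int_0^1\beta^{-2}(s-\zeta)^2\,d\beta=\int_0^1(\zeta')^2\,d\beta.$$
Define $a(\beta)\in[\frac12,1]$ from $\zeta(\beta)$ as in the statement. Put $A=\beta a$ and $j=A'$.

Apart from finitely many points, $j$ is an integer and $(s-\zeta)^2=(a-j)^2$. To see this, note that on each step of the plan $\zeta$ is either equal to $s$ or strictly monotone. In the first case $a=j=1$. In the second, locally $a=\pm(s_1-\zeta)$, where $s_1$ is the second nearest point of $\mathbb Z+\frac12$ to $\zeta$. Then $j=\pm(s_1-s)$.

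Let $\phi(a)=(1/a-a^2)/3$ and $\kappa(a)=(a^{-2}-4a)/3$. Since $a'=(j-a)/\beta$, differentiation gives
$$(a-j)^2-\beta^2\bigl(\phi(a)/\beta\bigr)'=j\bigl(j+\kappa(a)\bigr).$$
As $\phi(a)=0$ near $\beta=0$, we obtain
$$I=\phi(a(1))+\int_0^1\beta^{-2}\,j\bigl(j+\kappa(a)\bigr)\,d\beta.\tag{4}$$
On $[\frac12,1]$ the function $\kappa$ decreases from $2/3$ to $-1$. Since $j$ is an integer, the integrand is nonnegative. It vanishes for the plan that uses the nearest point to $\zeta(1)$ on $(0,a(1)]$ and the second nearest on the rest. This proves the formula for $\Lambda_2$, and Corollary 1 gives the welfare.

Next consider any sequence of plans with $\zeta(1)\to0$ and $L\le\frac14+o(1)$. The integral in (4) tends to zero, and $I\to\phi(\frac12)=7/12$. For $j<0$ the integrand is at least $|j|/3$. So the total decrease of $A$ is $o(1)$, and $A\le\frac12+o(1)$ everywhere.

Fix a small $\eta>0$. On $[\frac12+\eta,1]$ the function $a=A/\beta$ stays away from $1$, so $\kappa(a)$ stays away from $-1$. Hence $\int|j|\to0$ on this interval, and $A\to\frac12$ uniformly there.

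On $J=[\frac12+\eta,1-\eta]$ we therefore have $a=1/(2\beta)+o(1)$, which stays away from both $\frac12$ and $1$. The nearest and second nearest points $s_0,s_1$ to $\zeta$ are thus constant on $J$. Moreover $j=0$, that is $s=s_1$, outside a subset of $J$ of measure $o(1)$.

The contribution of $J$ to $I$ is at least
$$\int_J\frac{d\beta}{4\beta^4}-o(1)=\frac7{12}-O(\eta)-o(1).$$
So the rest of $(0,1]$ eventually contributes $O(\eta)$. By Cauchy–Schwarz, $\zeta(1-\eta)=O(\sqrt\eta)$, which forces $\{s_0,s_1\}=\{\frac12,-\frac12\}$. Likewise $\zeta=s_0+O(\sqrt\eta)$ on $(0,\frac12+\eta]$, so there $s=s_0$ outside a set of measure $O(\eta)$. Thus, up to sign, the plans converge in measure to the reversal plan.

Apply this to the plans that Proposition 1 gives for optimal policies, with $\varepsilon\to0$ sufficiently slowly. A round has mean lead $\rho$ exactly when it starts with equal counts and agent 1 picks first. If the next round also has mean lead $\rho$, the round is $12$. In the same way $-\rho$ gives $21$. Since $\beta=\frac12$ corresponds to $p/4$ remaining items, the last claim follows. ∎

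## 6 Comparison with Balanced Policies

For general $n$, the cost of equality is cubic in the number of agents.

**Theorem 3.** *For every $n\ge2$,*
$$\frac{(n-1)(n^2-2)}{24}\le\lambda_n\le\frac{n^2(n+3)}{24}.$$

*Proof.* The entries of an offset differ pairwise by nonzero integers, so its norm is at least $r$. If $z=z_\sigma$ has $z(1)=0$, it follows that $\int_0^1|z'|\ge r$. By Cauchy–Schwarz,
$$E=\int_0^1\beta^{2-n}|z'|^2\,d\beta\ge(n-1)r^2.$$
Substituting in $L$ gives the lower bound.

For the upper bound, let $\beta_0^{n-1}=1/n$. Put $z=\rho$ on $(0,\beta_0]$ and $z=\frac n{n-1}(1-\beta^{n-1})\rho$ on $[\beta_0,1]$. Then $z$ is the running mean of $g=(\beta z)'$, with $z(1)=0$ and $\int\beta^{-n}|g-z|^2=nr^2$.

Every $w\in H$ is the mean of a distribution on $\mathcal A$ with total variance at most $n^3/4$. Indeed, $(w-\rho)/n$ is a convex combination of vectors in $\mathbb Z^n\cap H$ obtained by rounding each entry up or down, and each entry then has variance at most $1/4$.

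Cut $[\beta_0,1]$ into short intervals. On each, replace $g$ by a step function whose values follow such a distribution with the same mean. This gives plans with $z_\sigma(1)=0$, and their running means converge uniformly to $z$ as the mesh shrinks. Hence
$$\limsup E\le nr^2+\frac{n^3}4\int_{\beta_0}^1\beta^{-n}\,d\beta=nr^2+\frac{n^3}4.$$
So $\lambda_n\le r^2/2+n^2/8\le n^2(n+3)/24$. ∎

Insisting on balance makes the cost exponential.

**Theorem 4.** *The optimal egalitarian welfare among balanced policies is*
$$\frac{\operatorname{sw}(\pi^*)-\lambda_n^{\rm bal}}n+o(1),\qquad \lambda_n^{\rm bal}=\frac{(n-1)(2^n-1)}{12}.$$
*For $n\ge3$ we have $\lambda_n<\lambda_n^{\rm bal}$. Hence, for $n\ge3$ and all sufficiently large $p$, no optimal egalitarian policy is balanced.*

*Proof.* For the reversal plan, $|\sigma-z_\sigma|=r/\beta$ on $(\frac12,1]$. So $E=r^2(2^{n+1}-1)/(n+1)$ and $L=\lambda_n^{\rm bal}$. By Proposition 2, balanced policies reach the stated value.

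As in Corollary 1, the best balanced policies have bounded deficit and $Z\to0$. For any $\eta>0$, Proposition 1 gives plans with $|\sigma|=r$, $|z(1)|\le\eta$ and $L\le D+o(1)$, where $z=z_\sigma$. Because $|\sigma|=r$, we have $|\sigma-z|^2=(\beta(r^2-|z|^2))'$. Integrating by parts,
$$E=r^2-|z(1)|^2+n\int_0^1\beta^{-n}(r^2-|z|^2)\,d\beta.$$
Also
$$|z(\beta)|\le\min\Bigl\{r,\ \frac{r(1-\beta)+\eta}{\beta}\Bigr\}.$$
For $\eta=0$ the reversal plan attains this bound at every $\beta$. Letting $\eta\to0$ therefore gives $\liminf D\ge\lambda_n^{\rm bal}$.

For $n\ge5$ the strict inequality follows from Theorem 3. For $n=3,4$ we give plans with mean zero and smaller $E$ than the reversal plan.

- For $n=3$, use $\rho,-\rho,-2\rho$ on $(0,\frac35],(\frac35,\frac45],(\frac45,1]$. Then $E/r^2=481/144<15/4$.
- For $n=4$, use $\rho,-3\rho$ on $(0,\frac34],(\frac34,1]$. Then $E/r^2=781/135<31/5$.

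In both cases the last value is a permutation of $\rho$ plus $n(e_n-e_1)$, so it lies in $\mathcal A$. ∎

The snake order, and the Thue–Morse sequence for two agents, do worse still.

**Proposition 3.** *Suppose the policies $\pi_p$ are balanced and every even-numbered round reverses the preceding one. Then $D(\pi_p)\to\infty$. So the gap between their egalitarian welfare and the optimum tends to infinity.*

*Proof.* Suppose that $D$ is bounded along a subsequence, and apply Proposition 1. The resulting plans have $E$ bounded independently of $\varepsilon$, up to $o(1)$. Put $\beta_0=(3\varepsilon)^\theta$. Paired rounds have opposite mean leads, so $\int_{\beta_0}^\beta\sigma_p=o(1)$ uniformly for $\beta\ge\beta_0$. Hence $|z_{\sigma_p}|\le r/2+o(1)$ on $[2\beta_0,1]$, and
$$E\ge\frac{r^2}4\int_{2\beta_0}^1\beta^{-n}\,d\beta-o(1).$$
For small $\varepsilon$ this is a contradiction. ∎

## 7 Conclusions

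For Borda utilities, independent uniform rankings and a fixed number of agents, we have described the expected utilities attainable at bounded welfare loss, up to an error that vanishes as the number of items grows. The description is explicit for two agents, and so is the egalitarian optimum among balanced policies for every $n$. For $n\ge3$ we have a variational formula and asymptotically matching bounds for $\lambda_n$, but no closed form. What is $\lambda_3$? Is one reversal also the right choice for two agents under other scoring functions?

## Appendix

### A Proof of Lemma 3

The set $\mathcal A$ contains a translate of a lattice spanning $H$. Its convex hull is therefore $H$, and $\Lambda_n$ is finite.

Suppose $L(\sigma)\le C$. Then $z_\sigma(1)$ and $\int_{1/2}^1|\sigma-z_\sigma|^2$ are bounded in terms of $n$ and $C$. Since $\beta z_\sigma'=\sigma-z_\sigma$, so are $z_\sigma$ on $[\frac12,1]$ and $\int_{1/2}^1|\sigma|^2$. Hence $\sigma$ is similarly bounded on a union of intervals in $[\frac12,1]$ of total length $1/4$.

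Given a small $\Delta\in H$, add vectors $\pm n(e_i-e_n)$ on disjoint parts of this union, of total length $O(|\Delta|)$, so that $z_\sigma(1)$ changes by $\Delta$. The result is a plan, and $L$ changes by $O(|\Delta|)$. All constants depend only on $n$ and $C$, so $\Lambda_n$ is continuous.

For density, let $\sigma$ have mean $z$ and let $d>L(\sigma)$. Add large opposite vectors of $n\mathbb Z^n\cap H$ on two equal intervals in $[\frac12,1]$. By the bounds above, this gives a plan $\tau$ with mean $z$ and $L(\tau)>d$.

Take a common partition for $\sigma$ and $\tau$. Let $\sigma_t$ equal $\tau$ on the upper fraction $t$ of each piece, and $\sigma$ elsewhere. Its mean is $z$. The value $L(\sigma_t)$ is continuous for $0\le t<1$, and $\liminf_{t\to1}L(\sigma_t)\ge L(\tau)$ by Fatou's lemma. So it takes the value $d$. ∎

### B Technical Lemmas

Write $y_i(k)=x_k^\theta e^{-c_i(k)}$, so that $c(k)\in H$. We have $c(p)=b(p)=0$ and $n(c(k-1)-c(k))=\ell_k(b(k-1)-b(k))$. Summation by parts gives
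$$nc(k)=\ell_{k+1}b(k)-\sum_{s=k+1}^p(\ell_s-\ell_{s+1})\,b(s),\tag{5}$$
$$\frac{b(k)}n=\frac{c(k)}{\ell_{k+1}}+\sum_{s=k+1}^p\Bigl(\frac1{\ell_{s+1}}-\frac1{\ell_s}\Bigr)c(s).\tag{6}$$
By (1), $Z(\pi)=-(n+1)\sum_k\widetilde y(k)$. Let $\pi^K$ denote $\pi$ with its last $K$ turns replaced by greedy turns.

**Lemma 4.** *Suppose $D(\pi)\le C$. The following hold for $0\le K\le p$, with $K_0$ and the implied constants depending only on $n$ and $C$.*

1. *If $K\ge K_0$, the last $\lfloor K/2\rfloor$ turns of $\pi^K$ are cyclic.*
2. $\sum_{k\ge K}|c(k)|^2=O(1/(K+1))$.
3. $|Z(\pi)-Z(\pi^K)|=O(x_K^\theta)$.

*Proof.* Put $h(c)=\sum_i(e^{-c_i}-1)$. On $H$ this function is nonnegative, tends to infinity with $|c|$, and is comparable to $|c|^2$ on bounded sets. Let $X_k(\pi)=x_k^\theta h(c(k))$. By (1),
$$D(\pi)=N\sum_k\bigl(X_k(\pi)-X_k(\pi^*)\bigr).\tag{7}$$
For $\pi^*$ the bound on the spread gives $c(k)=O(1/(k+1))$. Hence
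$$\sum_{k\ge K}X_k(\pi^*)=O\bigl(x_K^\theta/(K+1)\bigr).\tag{8}$$
Every policy of deficit at most $C$ therefore has $\sum_kX_k=O(N^{-\theta})$. By Lemma 2 this includes $\pi^K$.

*Part 1.* Let $J=\lfloor K/2\rfloor$, and suppose agent $i$ has none of the turns $K,\ldots,J+1$ in $\pi^K$. Then $c_i(k)-\theta\ln x_k$ is constant on $[J,K]$. So $|c_i(k)|$ is bounded away from zero on the first or the last quarter of this range. This makes $\sum_kX_k$ at least a positive constant times $K^{1+\theta}N^{-\theta}$, which is impossible for large $K$. Every agent therefore has a greedy turn in this range, and Lemma 2 applies.

*Part 2.* For $K<K_0$, use $\sum_kh(c(k))\le N^\theta\sum_kX_k=O(1)$. This also shows that all $c(k)$ are bounded.

For $K\ge K_0$, apply (2) at $J$. By part 1, the numbers $J+1-v_i$ are the same for $\pi^K$ and $\pi^*$, up to order. They are of order $J$ and differ from their mean $W$ by $O(1)$. Their geometric mean is therefore $W-O(1/J)$. The inequality of arithmetic and geometric means gives, for $\pi^K$,
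$$\sum_{k\le J}\sum_iy_i(k)\ge x_J^\theta\bigl(nW-O(1/J)\bigr).$$
For $\pi^*$ the same sum is $x_J^\theta(nW+O(1/J))$, because $c(J)\in H$ and $c(J)=O(1/J)$. Now (7) and (8) give
$$\sum_{k>J}X_k(\pi^K)\le C/N+O(x_K^\theta/K)=O(x_K^\theta/K).$$
For $k\ge K$ we have $X_k(\pi)=X_k(\pi^K)$ and $x_k\ge x_K$. The claim follows.

*Part 3.* By part 2 and Cauchy–Schwarz, the sum of $|c(k)|$ over each range $2^m\le k+1<2^{m+1}$ is $O(1)$. Since $|\widetilde y(k)|=O(x_k^\theta|c(k)|)$, summing over these ranges gives $\sum_{k<K}|\widetilde y(k)|=O(x_K^\theta)$. The same holds for $\pi^K$, and the terms with $k\ge K$ agree. ∎

The next lemma compares an arbitrary round with a mixture of cyclic ones. Its proof uses the marginal-cost argument behind Webster's apportionment method [Balinski and Young, 1982].

**Lemma 5.** *Suppose $n$ consecutive lead vectors of a policy have mean $\bar b$ and mean squared norm $Q$. For every $\eta>0$, some finitely supported distribution on $\mathcal A$ has mean $\bar b$ and mean squared norm at most $Q-r^2+\eta$.*

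*Proof.* Let $\psi(z)$ be the infimum of the mean squared norm over such distributions with mean $z$. It is finite and convex on $H$, so it has a subgradient $2w$ at $\bar b$. For all $\sigma\in\mathcal A$ we have $|\sigma|^2\ge\psi(\sigma)$, and hence
$$|\sigma-w|^2\ge\psi(\bar b)-2w\cdot\bar b+|w|^2.\tag{9}$$

For each $t\in\mathbb Z$, minimize $\sum_i(nq_i-t-w_i)^2$ over $q\in\mathbb Z^n$ with sum $t$. It is equivalent to minimize $\sum_i(nq_i-w_i)^2$, in which raising $q_i$ from $j$ to $j+1$ costs $2n(nj-w_i)+n^2$. Sort all pairs $(i,j)$ by this cost, breaking ties by $i$. Each initial segment of the list defines a vector $q$ that is optimal for its sum, and every sum occurs.

Between $(i,j)$ and $(i,j+1)$ each other agent appears exactly once. So the minimizers are the count vectors of cyclic play with some offset $\sigma\in\mathcal A$. Comparing with them and using (3),
$$Q-2w\cdot\bar b+|w|^2\ge|\sigma-w|^2+r^2.$$
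With (9) this gives $Q\ge\psi(\bar b)+r^2$. ∎

From now on we regard plans and their running means as functions of $x=\beta^n$. We also use $z$ and $L$ for step functions with values anywhere in $H$.

**Lemma 6.** *Fix $0<\varepsilon<1$, and put $K=\lfloor\varepsilon p\rfloor$ and $\xi=x_K$. Suppose the last $K$ turns of $\pi_p$ are cyclic with offset $\sigma_0$, and $\sum_k|b(k)|^2=O(p)$. Let $f=\sigma_0$ on $(0,\xi]$, and $f=b(k)$ on $(x_{k-1},x_k]$ for $k>K$.*

*Let $g=g_p$ be plans that equal $\sigma_0$ on $(0,\xi]$, are bounded in $L^2$, and satisfy $\sup_x|\int_0^x(f-g)|\to0$. Then $Z(\pi_p)=z_g(1)+o(1)$ and*
$$D(\pi_p)=L(g)+\frac1{2n^2}\int_\xi^1x^{\theta-2}\bigl(|f|^2-r^2-|g|^2\bigr)\,dx+o(1).\tag{10}$$

*Proof.* We write "const" for quantities that depend only on $n$, $p$ and $K$. By periodicity, $b(K)$ and $\sigma_0$ are bounded. Define
$$G(x)=\int_x^1\frac{f(t)}{t^2}\,dt,\qquad F(x)=\frac{f(x)}x-G(x).$$
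On $(0,\xi]$, $F$ has the constant value $F_0=\sigma_0/\xi-G(\xi)$.

*The terms with $k>K$.* By (5), $nNc(k)=F(x)+O((1+|b(k)|)/p)$ for $x\in(x_{k-1},x_k]$. Thus $\sum_{k>K}|c(k)|^2=O(1/p)$ and $N\sum_{k>K}|c(k)|^3=o(1)$. Expanding the exponentials gives
$$\sum_{k>K}\widetilde y(k)=-\frac1n\int_\xi^1x^\theta F\,dx+o(1),$$
$$N\sum_{k>K}\sum_iy_i(k)=\text{const}+\frac1{2n^2}\int_\xi^1x^\theta|F|^2\,dx+o(1).$$

*The terms with $k\le K$.* Write $\sigma_0=b(K)+\rho'$ and $\mu=nNc(K)$. By (5), $\mu+\rho'/\xi=F_0+o(1)$. By Lemma 1,
$$\sum_{k\le K}y_i(k)=\xi^\theta e^{-\mu_i/(nN)}\Bigl(W-\frac{\rho'_i}{n+1}+o(1)\Bigr).$$
Here $W=\text{const}=N\xi n/(n+1)+O(1)$, and the $o(1)$ terms sum to zero over $i$. Therefore
$$\sum_{k\le K}\widetilde y(k)=-\frac{\xi^{1+\theta}}{n+1}\Bigl(\mu+\frac{\rho'}\xi\Bigr)+o(1)=-\frac1n\int_0^\xi x^\theta F\,dx+o(1).$$
Completing the square and using $|\rho'|=r$, we also have
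$$\begin{aligned}
N\sum_{k\le K}\sum_iy_i(k)&=\text{const}+\frac{\xi^{1+\theta}}{2n(n+1)}\Bigl(|\mu|^2+\frac{2\mu\cdot\rho'}\xi\Bigr)+o(1)\\
&=\text{const}+\frac1{2n^2}\int_0^\xi x^\theta|F|^2\,dx+o(1).
\end{aligned}$$

*The integrals.* Let $z=z_f$, so that $xz'=\theta(f-z)$. Put $M=z/x-G$. Then $M$ is constant near zero, $M(1)=z(1)$, and
$$M'=(1+\theta)\frac{f-z}{x^2},\qquad F=M+\frac{xM'}{1+\theta}.$$
Consequently
$$x^\theta F=\frac{(x^{1+\theta}M)'}{1+\theta},\qquad x^\theta|F|^2=\frac{(x^{1+\theta}|M|^2)'}{1+\theta}+x^{\theta-2}|f-z|^2.$$
The last term integrates to $nE(f)$. Combining these formulas with (1) gives
$$Z(\pi_p)=z_f(1)+o(1),\qquad \operatorname{sw}(\pi_p)=\text{const}-L(f)+o(1).\tag{11}$$

*Replacing $f$ by $g$.* Integration by parts shows that $z_f-z_g\to0$ uniformly. It also gives $\int_\xi^1x^{\theta-2}z_f\cdot(f-g)\,dx\to0$, since $x^{\theta-2}z_f$ is uniformly bounded and of uniformly bounded variation on $[\xi,1]$. Expanding the squares in $E$, we obtain
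$$L(f)=L(g)+\frac1{2n^2}\int_\xi^1x^{\theta-2}\bigl(|f|^2-|g|^2\bigr)\,dx+o(1).$$
For $\pi^*$ we can take $g=\rho$. Then $L(g)=0$, and $|f|^2-|g|^2$ has mean $r^2$ over each period by (3). Subtracting (11) for $\pi_p$ from (11) for $\pi^*$ gives (10). ∎

### C Proof of Proposition 1

Let $K=\lfloor\varepsilon p\rfloor$, and choose $K'\in[2K,2K+n)$ with $n\mid p-K'$. Replace $\pi_p$ by $\pi_p^{K'}$. This does not increase $D$. By Lemma 4 it changes $Z$ by $O(\varepsilon^\theta)$, and the last $K$ turns become cyclic.

For the new policy, Lemma 4 gives $\sum_{k\ge K/2}|c(k)|^2=O(1/p)$. Since $s<1/\ell_s<s+1$, formula (6) gives $|b(k)|=O(p|c(k)|+1)$ for $k\ge K/2$. Together with periodicity for $k\le K$, this shows that $\sum_k|b(k)|^2=O(p)$.

Define $f$ as in Lemma 6. On the interval of each complete round above $\xi$, let $g$ be a step function whose values follow the distribution from Lemma 5 with $\eta=1/p$. Elsewhere put $g=\sigma_0$. This leaves fewer than $n$ turns above $\xi$ outside complete rounds, and $f$ is bounded on them.

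The functions $g$ are bounded in $L^2$. They have the same integral as $f$ on each complete round, so Cauchy–Schwarz gives $\sup_x|\int_0^x(f-g)|=O(p^{-1/2})$. On each such round, $|f|^2-r^2-|g|^2$ has mean at least $-1/p$, and $x^{\theta-2}$ varies by $O(1/p)$. The integral in (10) is therefore at least $-o(1)$. Taking $\sigma_p=g$ proves both inequalities.

If $n=2$, or if the policy is balanced, the $n$ lead vectors of a round are already those of a cyclic stretch. By (3) we can then take $g$ equal to their mean, which gives statement 1.

For statement 2 it remains to check that the greedy replacement preserves balance. A balanced round with turns $k+n,\ldots,k+1$ increases the spread by at most $\ell_{k+1}-\ell_{k+n}$. Summing over rounds, the spread at $K'$ is less than $\ell_{K'}$. By Lemma 2, greedy play is cyclic from this round boundary onwards. So the new policy is balanced, and all its offsets are permutations of $\rho$. ∎

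### D Proof of Proposition 2

**Following the plan.** Each offset is realized by a cyclic sequence of count vectors whose entries at time $t$ are $t/n+O(1)$. Starting from one such sequence, or from zero, we can join another in $O(1)$ turns, because after that many turns its count vector dominates the current one. So there is a policy that follows $\sigma$ except for $O(1)$ turns and has bounded lead vectors.

Choose $\varepsilon$ so that $\sigma$ is constant for $x\le2\varepsilon$, and apply Lemma 6 with $g=\sigma$. By (3) the integral in (10) tends to zero. Hence $Z\to z_\sigma(1)$ and $D\to L(\sigma)$. It follows that
$$U_p-u(\pi_p)=\Delta+o(1),\qquad \Delta\in H,\quad |\Delta|=o(p).$$

**The effect of one swap.** For a policy with bounded lead vectors, (5) gives $y_i(s)=x_s^\theta(1+O(1/(s+1)))$. Suppose agent $i$ has turn $k+1$ and a different agent $j$ has turn $k$, with $x_k$ bounded away from zero.

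Swapping these turns multiplies $y_i(k)$ by $1+1/(k+1)$, and multiplies $y_i(s)$ by $1-(k+1)^{-2}$ for $s<k$. By (1), agent $i$ loses
$$N\Bigl(\frac{y_i(k)}{k+1}-\frac1{(k+1)^2}\sum_{s<k}y_i(s)\Bigr)=\omega(x_k)+O(1/p),\qquad \omega(x)=\frac{x^{\theta-1}}{n+1}.$$
The same calculation for the inverse swap shows that $j$ gains $\omega(x_k)+O(1/p)$. Nobody else is affected. Disjoint swaps keep the lead vectors bounded. So the effects of $o(p)$ disjoint swaps add up, with total error $o(1)$.

**Removing the discrepancy.** Take a cyclic stretch of the plan, and draw an arc $i\to j$ whenever $j$ immediately follows $i$ in it. These arcs form a directed cycle through all the agents. We can therefore write
$$\Delta=\sum_{i\to j}T_{ij}(e_j-e_i),\qquad \sqrt p\le T_{ij}=o(p),$$
where the lower bound is arranged by adding the same amount on every arc.

For each arc, reserve its own fixed interval of $x$ inside the stretch and away from zero. Let $x^0$ be its midpoint, and put $m=\lfloor T_{ij}/\omega(x^0)\rfloor$. Consider $m$ consecutive occurrences of the pair $ij$, and slide this window across the interval.

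Since $\omega$ is strictly decreasing, the sum of $\omega(x_k)$ over the window exceeds $T_{ij}$ at one end and falls below it at the other. Each shift changes the sum by $O(m/p)=o(1)$. So in some position the sum is $T_{ij}+o(1)$, and we swap the pairs in that window. Doing this for every arc changes the utility vector by $\Delta+o(1)$, as required.

For the reversal plan, reverse the order at a round boundary. Use the arcs $i\to i+1$ before the reversal and $i+1\to i$ after it, for $1\le i<n$. Their vectors $e_j-e_i$ again span $H$ and sum to zero, so the same argument applies. All swaps now take place within rounds, and the policy remains balanced. ∎
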